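# Checking Optimality in Canonical DC Programming at Arbitrarily Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of checking the approximate stopping criterion for the Canonical DC problem in $\mathbb R^n$. The level set and the polar of the reverse-constraint set are assumed to be convex bodies, given by separation oracles, with known inner and outer radii $r$ and $R$. Suppose that $k$ valid linear inequalities, unknown to the algorithm, prove the criterion with tolerance $\varepsilon/2$. We show that a deterministic cutting plane method proves it with tolerance $\varepsilon$ after
$$(2k)^{O(n^{39/40})}\log\frac{2R}{r\varepsilon}$$
oracle calls; other operations are not counted. For polynomial $k$, this is both subexponential in the dimension and logarithmic in the tolerance. The proof rests on a theorem about points and halfspaces that needs no assumption on margins or precision. In very high dimension, that theorem also improves the known bound on point–halfspace incidences with a forbidden complete bipartite subgraph.

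## 1. Introduction

Programs described by differences of convex functions can be brought to the canonical form
$$(CDC)\qquad \min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\},$$
where $\Omega,C\subseteq\mathbb R^n$ are full-dimensional closed convex sets and juxtaposition denotes the scalar product. As usual, we take $0\in\Omega\cap\operatorname{int}C$ and $dx>0$ on the feasible set. Let $\gamma^*$ be the optimal value and $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$. Outer approximation methods [5, 18] test a feasible value $\gamma$ through the inclusion
$$D(\gamma)\subseteq C, \tag{1}$$
which characterizes optimality for regular problems. Let $C^*=\{w\mid wx\le1\ \forall x\in C\}$ be the polar of $C$. Then (1) is the case $\varepsilon=0$ of the stopping criterion
$$v(OC_\gamma):=\max\{\,wx-1\mid x\in D(\gamma),\ w\in C^*\,\}\le\varepsilon. \tag{2}$$

Bigi, Frangioni and Zhang [4] gave a condition on tangent cones under which (2) implies $\gamma-\gamma^*\le L\varepsilon$ for small $\varepsilon$. They asked how to estimate $L$, because checking (2) with a needlessly small tolerance can be very costly. Indeed, general bounds on the number of cuts grow like a power of $1/\varepsilon$ whose exponent can be proportional to the dimension; see, for instance, [17].

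We address the cost itself. Containment problems are hard in the oracle model [10], so we compare the cost of *finding* a proof of (2) with the number $k$ of inequalities in the *shortest* proof. For convex bodies given by separation oracles, with known radii $r$ and $R$, Theorem 4.1 shows that
$$(2k)^{O(n^{39/40})}\log\frac{2R}{r\varepsilon} \tag{3}$$
calls suffice, where $k$ refers to the tolerance $\varepsilon/2$. When a short proof exists, even an exponential overestimate of $L$ therefore costs only a polynomial factor in oracle calls.

For $k=1$ our scheme is essentially the centerpoint method (see [3]). For general $k$, a routine sampling argument gives $(nk)^{O(n)}$ in place of the first factor in (3).

The closest subexponential results come from learning theory. Patel and Vempala [16] learn polyhedra with $k$ facets and margin $\varrho$ in time essentially $\exp(O(\sqrt{n\log k\log(1/\varrho)}))$. The margin plays the role of our tolerance. A bound of that shape is better than (3) for moderate tolerances, but is exponential once $\log(1/\varepsilon)$ is of order $n$. Subexponential learning without a margin is known for compositions of a limited number of halfspaces [1, 19]. As far as we know, the exponents there grow at least like a power of $k$. The exponent in (3) is sublinear in $n$, logarithmic in $k$ and independent of $\varepsilon$.

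Section 2 describes the oracle model and the certificates. Section 3 contains the geometric results, which are the main part of the work. Section 4 derives the algorithm and treats exact optimality for rational polytopes.

## 2. Polar Formulation and Optimality Certificates

Fix $\gamma$ and put $G=D(\gamma)\times C^*$. We assume that numbers $0<r\le1\le R$ are known such that
$$G\subseteq[-R,R]^{2n}\quad\text{and}\quad G\text{ contains a translate of }[-r,r]^{2n}. \tag{4}$$
The translate need not be known. An *oracle call* submits a pair $(x,w)$. The oracle either confirms that it lies in $G$, or returns a linear inequality that is valid for $D(\gamma)$ or for $C^*$ and is violated by the pair. Any such inequality may be returned.

An *$\varepsilon$-certificate* is a finite system of linear inequalities, each valid for $D(\gamma)$ or for $C^*$, that implies $wx\le1+\varepsilon$ on $[-R,R]^{2n}$. Let $k(\varepsilon)$ be the least size of one, with $k(\varepsilon)=\infty$ if none exists.

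For example, suppose $D(\gamma)\subseteq P\subseteq Q\subseteq C$, where $P$ is defined by $k_1$ inequalities and $Q$ is the convex hull of $k_2$ points. Then $k(\varepsilon)\le k_1+k_2$ for all $\varepsilon\ge0$, however complicated $D(\gamma)$ and $C$ are.

The certificate size bounds from below the cost of every deterministic method, including one designed for the given instance.

**Proposition 2.1:** *Consider a deterministic method that never accepts a product of compact convex sets satisfying (4) on which $\max wx>1+\varepsilon$. If it accepts $G$ after $N$ calls, then $k(\varepsilon)\le N$.*

**Proof:** Suppose some $(\bar x,\bar w)$ in the box satisfies all the returned inequalities and has $\bar w\bar x>1+\varepsilon$. The same answers are then legitimate for $\operatorname{conv}(D(\gamma)\cup\{\bar x\})\times\operatorname{conv}(C^*\cup\{\bar w\})$, which the method would wrongly accept. Hence the returned inequalities form an $\varepsilon$-certificate. □

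In the polar formulation, the region $\{wx>1+\varepsilon\}$ that must be excluded does not depend on the data. Any finite set of points in this region has a fraction $1/k$ cut off by a single inequality of a certificate of size $k$. We need a short list of queries that meets this unknown halfspace. The queries must also be central enough that any cut returned at one of them makes progress.

## 3. Dense Rectangles and Deep Points

We use the centerpoint theorem and the $\varepsilon$-net theorem [15], together with the following results.

- **Forster's theorem** [11]. Let $Y\subseteq\mathbb R^m$ be finite, with $|Y|\ge m$ and any $m$ of its vectors linearly independent. After a suitable invertible linear map and normalization to unit length, the average of $yy^\top$ over $Y$ is $I/m$.
- **Grothendieck's inequality** [14]. For a real matrix $(f_{ij})$ and vectors $a_i,b_j$ of Euclidean norm at most 1, we have $\sum f_{ij}\,a_ib_j\le2\max\sum f_{ij}s_it_j$, where the maximum is over $s_i,t_j\in\{\pm1\}$.
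- **The container lemma** [7]. For a finite set $A\subseteq\mathbb R^p$ and $0<\alpha<1/2$, there are $(p/\alpha)^{O(p)}$ subsets of $A$ such that the intersection of $A$ with any halfspace lies in one of them having at most $\alpha|A|$ additional points.
- **Random projection** [9]. For $0<\tau,\alpha<1/2$, there is a random matrix $\Gamma$ with $O(\tau^{-2}\log(1/\alpha))$ rows with the following property. For fixed $u,y$ of norm at most 1, with probability at least $1-\alpha$ we have $|\Gamma u|,|\Gamma y|\le2$ and $|(\Gamma u)(\Gamma y)-uy|\le\tau$.

Let $X,Y$ be finite nonempty families of vectors in $\mathbb R^m$, with repetitions allowed, such that $xy\ne0$ for all pairs. Let $\mu,\nu$ be their uniform probability measures. A *rectangle* $X'\times Y'$ has *size* $\mu(X')\nu(Y')$. Its *density* is the fraction of its pairs with $xy>0$.

Let $\delta>0$ be the density of $X\times Y$, and put
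$$\kappa=m^{1/40},\qquad\theta=\kappa/m,\qquad g(x,y)=\delta^{-1}\mathbf 1_{xy>0}.$$
We call $(X,Y)$ *spread* if every rectangle satisfies
$$\mathbb E[g\,\mathbf 1_{X'\times Y'}]\le(\mu(X')\nu(Y'))^{1-\theta}. \tag{5}$$

Our aim is to show that a spread pair has density close to 1. Passing to a spread rectangle is a standard density increment device (see, e.g., [13]), and combining Forster's theorem with large margins is familiar from [1, 12]. The main point here is to keep a single Forster position throughout. We repeatedly shrink $X$ so that a new part of $Y$ has almost no positive pairs. Eventually the lost second moment exceeds what (5) allows.

**Standing assumptions.** Until the end of the proof of Proposition 3.5, suppose that $(X,Y)$ is spread, that $\delta\le1-1/\kappa$, and that $m$ exceeds a sufficiently large absolute constant. We write $A\lesssim B$ if $A\le(\ln m)^{O(1)}B$, with an absolute exponent.

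Integrating (5) over level sets and using concavity extends it from indicators to weights in $[0,1]$. We may therefore replace every vector by equally many copies and perturb them slightly, preserving the signs, $\delta$ and (5). Thus we assume that $|X|,|Y|\ge e^m$ and that any $m$ vectors of either family are linearly independent. By Forster's theorem, applying the inverse transpose to $X$, we also assume
$$|y|=1\quad(y\in Y),\qquad \mathbb E\,yy^\top=I/m .$$

We fix the parameters
$$\rho=\lfloor(140\kappa)^2\rfloor+1,\quad \beta=\frac1{20\rho},\quad J=\lceil(120\kappa/\beta)^2\rceil,\quad c_0=\kappa^{73/2},\quad \sigma=3\theta c_0=3\kappa^{-5/2}.$$
For large $m$ they satisfy
$$\rho\lesssim\kappa^2,\qquad J\lesssim\kappa^6,\qquad 6\sigma\le\beta,\qquad \delta(1+\sigma)\le1-\frac1{2\kappa}. \tag{6}$$

For nonempty $Z\subseteq X$ and for $F\subseteq Y$, define
$$c(Z)=\ln\frac1{\mu(Z)},\quad g_Z(y)=\mathbb E_{x\in Z}\,g(x,y),\quad \psi(Z)=\mathbb E_y\sqrt{g_Z},\quad B(F)=m\,\mathbb E_y[yy^\top\mathbf 1_F].$$
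Finally, let $H_Z=\{y\mid g_Z(y)>1+\sigma\}$.

**Lemma 3.1:** *There is $X_0\subseteq X$ with $\mu(X_0)\ge1/2$ such that every nonempty $Z\subseteq X_0$ has the following properties:*

*(i) each of $|\mathbb E_y(g_Z-1)|$, $|\mathbb E_y(g_Z-1)y|$ and $\|\mathbb E_y(g_Z-1)yy^\top\|_F$ is at most $28\theta$;*

*(ii) $1-\theta(c(Z)+11\ln m)\le\psi(Z)\le1+28\theta$;*

*(iii) if $c(Z)\le c_0$, then $\nu(H_Z)\le m^{-10}$, and $\mathbb E_y[g_Z\mathbf 1_H]\le2m^{-10}$ whenever $\nu(H)\le m^{-10}$.*

**Proof:** Since $t^{1-\theta}-t\le\theta$ on $[0,1]$, the integral of $g-1$ over any rectangle is at most $\theta$. Also $\mathbb E(g-1)=0$. Hence $\mathbb E[(g-1)s(x)t(y)]\le4\theta$ for all sign functions $s,t$.

Apply Grothendieck's inequality to the vectors $\xi(y)=(1,y,yy^\top)$, which have norm $\sqrt3$. This gives
$$\mathbb E_x\big|\mathbb E_y(g-1)\xi\big|\le8\sqrt3\,\theta\le14\theta .$$
Let $X_0$ be the set where the inner norm is at most $28\theta$. Then $\mu(X_0)\ge1/2$, and (i) follows by averaging over $Z$.

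Put $\lambda=\exp(\theta(c(Z)+10\ln m))$. By (5), every $H\subseteq Y$ satisfies
$$\mathbb E_y[g_Z\mathbf 1_H]\le e^{\theta c(Z)}\nu(H)^{1-\theta}.$$
For $H=\{g_Z>\lambda\}$ this forces $\nu(H)\le m^{-10}$. For any set of measure at most $m^{-10}$, the right-hand side is at most $\lambda m^{-10}$. If $c(Z)\le c_0$, then $\lambda\le1+\sigma$, and (iii) follows.

Where $g_Z\le\lambda$ we have $\sqrt{g_Z}\ge g_Z/\lambda$. Therefore
$$\psi(Z)\ge(1-28\theta)/\lambda-m^{-10}\ge1-28\theta-\ln\lambda-m^{-10}.$$
This gives the lower bound in (ii). The upper bound follows from (i) and Jensen's inequality. □

The next lemma limits the second moment of the part of $Y$ that has few positive pairs with $Z$.

**Lemma 3.2:** *Let $Z\subseteq X_0$ have $c(Z)\le c_0$, and let $F\subseteq Y$ satisfy $\mathbb E_y[g_Z\mathbf 1_F]\le m^{-6}$. Put $W=F\cup H_Z\cup\{g_Z<1/2\}$. Then*
$$B(W)\preceq2M+3\sigma I$$
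*for a symmetric matrix $M$ with $\|M\|_F\le28\kappa$.*

**Proof:** Take $M=m\,\mathbb E_y[(1-g_Z)yy^\top]$. Pointwise,
$$\mathbf 1_W\le2(1+\sigma-g_Z)+2g_Z\mathbf 1_{F\cup H_Z}.$$
Multiply by $m\,yy^\top$ and average. By Lemma 3.1, the last term contributes at most $2m(m^{-6}+2m^{-10})I\preceq\sigma I$. □

Call a nonempty $Z\subseteq X_0$ *stable* if it minimizes $\psi+(J+1)\theta c$ among its nonempty subsets. Every nonempty $Z_0\subseteq X_0$ contains a stable set $Z$, namely a minimizer among the subsets of $Z_0$. For this set, Lemma 3.1(ii) gives $(J+1)(c(Z)-c(Z_0))\le c(Z)+12\ln m$, that is,
$$c(Z)+12\ln m\le(1+1/J)\,(c(Z_0)+12\ln m). \tag{7}$$

Stability lets us control a component of low rank, whatever its magnitude. In the next two lemmas, $\mathbb E$ without a subscript averages over $Z\times Y$.

**Lemma 3.3:** *Let $Z$ be stable with $c(Z)\le c_0/2$, and let $U$ be a subspace of dimension less than $\rho$. Suppose that each $x\in Z$ is given a decomposition*
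$$t(x)x=p(x)+u(x),\qquad t(x)\ge0,\quad p(x)\in U,\quad |u(x)|\le1.$$
*Put $a=p(x)y$, $b=u(x)y$ and $z=a+b=t(x)\,xy$.*

*(i) There is a partition $\mathcal P$ of $Z$ with $\ln|\mathcal P|\lesssim\kappa^2$ such that each $(P,y)\in\mathcal P\times Y$ has one of three types:*

- *fixed: there is $\tilde a(P,y)\in[-3,3]$ with $|a-\tilde a|\le m^{-10}$ for all $x\in P$;*
- *large: either $a\ge3$ for all $x\in P$, or $a\le-3$ for all $x\in P$;*
- *exceptional.*

*All pairs with $y\in H_Z$ are exceptional, and $\mathbb E[(1+g+g_Z)\mathbf 1_{\rm exceptional}]\le m^{-9}$.*

*(ii) We have $\mathbb E\big[\,|z|\,\mathbf 1_{|z|<1}\mathbf 1_{g_Z\ge1/2}\big]\lesssim\kappa^{11}/m$.*

**Proof:** (i) Call the multiples of $m^{-10}$ in $[-3,3]$ *levels*. Represent a pair $(y,\ell)$, where $\ell$ is a level, by the projection of $y$ onto $U$, the number $\ell$, and one further coordinate that labels $y$. These are distinct points in dimension at most $\rho+1$. For each $x$, the conditions $a>\ell$ and $a\le\ell$ define halfspaces.

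Apply the container lemma with $\alpha=m^{-21}$, and group the vectors $x$ according to their two containers. This gives $\mathcal P$ with $\ln|\mathcal P|=O(\rho\ln m)$.

For $P\in\mathcal P$, let $A_P$ be the set of $y$ such that some $(y,\ell)$ lies in both containers. Then $\nu(A_P)\le2\alpha(6m^{10}+1)\le m^{-10}$. For $y\notin A_P$, the comparison of $a$ with each level is the same throughout $P$, so $(P,y)$ is fixed or large.

Declare $(P,y)$ exceptional if $y\in A_P\cup H_Z$. The parts with $c(P)>c_0$ make up a fraction at most $|\mathcal P|e^{-c_0/2}\le m^{-10}$ of $Z$, and each has $\mathbb E_yg_P\le2$. Applying Lemma 3.1(iii) to $Z$ and to all other parts gives the stated estimate.

(ii) Define $s=\tilde a$ on fixed pairs, $s=-b$ on large pairs, and $s=0$ on exceptional pairs. Put
$$T=b+s,\qquad A=\mathbb E[(g+g_Z)|T|].$$
Then $|T|\le4$ everywhere, $T=0$ on large pairs, and $|T-z|\le m^{-10}$ on fixed pairs.

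For $y\notin H_Z$ we have
$$(g-g_Z)z\ge\frac{(g+g_Z)|z|}{4\kappa}.$$
Indeed, $g=0$ if $xy<0$, while $g_Z/g\le1-1/(2\kappa)$ by (6) if $xy>0$. Accounting for rounding and for the exceptional pairs, we obtain
$$\frac A{4\kappa}\le\mathbb E[(g-g_Z)b]+\mathbb E[(g-g_Z)s]+m^{-8}. \tag{8}$$

Lemma 3.1(i), applied to $Z$ and to each singleton $\{x\}$, gives
$$\mathbb E[(g-g_Z)b]\le56\theta,\qquad \mathbb E[(g+g_Z)b^2]\le58\theta .$$

Let $P$ denote the part containing $x$. On large pairs the sign of $xy$ is that of $a$. Consequently, for every $(P,y)$, either $s$ or $g$ is constant on $P$. Hence
$$\mathbb E[(g-g_Z)s]=\mathbb E[(g_P-g_Z)s],\qquad \mathbb E[(g_P+g_Z)s^2]=\mathbb E[(g+g_Z)s^2]\le8A+116\theta,$$
where we used $s^2\le8|T|+2b^2$. By Cauchy–Schwarz, with $0/0=0$,
$$\mathbb E[(g-g_Z)s]\le\sqrt{\Delta(8A+116\theta)},\qquad \Delta:=\mathbb E\Big[\mathbf 1_{y\notin H_Z}\frac{(g_P-g_Z)^2}{g_P+g_Z}\Big].$$

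The fraction in $\Delta$ is at most $2(\sqrt{g_P}-\sqrt{g_Z})^2$. For each $y$,
$$\mathbb E_x(\sqrt{g_P}-\sqrt{g_Z})^2=2\sqrt{g_Z}\,\big(\sqrt{g_Z}-\mathbb E_x\sqrt{g_P}\big).$$
The last bracket is nonnegative, and $\sqrt{g_Z}\le2$ outside $H_Z$. Stability therefore yields
$$\Delta\le8\big(\psi(Z)-\mathbb E_x\psi(P)\big)\le8(J+1)\theta\,\mathbb E_x[c(P)-c(Z)]\le8(J+1)\theta\ln|\mathcal P|\lesssim\kappa^9/m .$$

Substituting in (8),
$$A\le228\kappa\theta+\frac{8A+116\theta}{16}+64\kappa^2\Delta,$$
so $A\lesssim\kappa^{11}/m$. Pairs with $|z|<1$ are never large. The expectation in (ii) is thus at most $2A+m^{-8}$. □

We can now find a new part of $Y$ with almost no positive pairs and with substantial second moment in some direction.

**Lemma 3.4:** *Let $Z$ be stable with $c(Z)\le c_0/2$. Let $F\subseteq Y$ satisfy $\mathbb E_y[g\mathbf 1_F]\le m^{-6}$ for every $x\in Z$. Then there are a nonempty $Z'\subseteq Z$, a set $F'\subseteq Y\setminus F$ and a unit vector $u$ such that*
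$$c(Z')-c(Z)\lesssim\kappa^{30},\qquad \mathbb E_y[g\mathbf 1_{F'}]\le m^{-7}\quad(x\in Z'),\qquad u^\top B(F')u\ge\beta .$$

**Proof:** Take $W$ and $M$ from Lemma 3.2. Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue greater than $1/5$. Then $\dim V<\rho$, and every unit vector $u\perp V$ satisfies
$$\mathbb E_y[(uy)^2\mathbf 1_{y\notin W}]\ge\frac{1-2/5-3\sigma}{m}\ge\frac1{2m}. \tag{9}$$

*Choosing a decomposition.* For each $\rho$-element subset $\{x_1,\dots,x_\rho\}$ of $Z$, choose a unit vector $u=\sum t_ix_i$ orthogonal to $V$. This is possible because the $x_i$ are linearly independent. Put $z_i=|t_i|\,x_iy$. For $0<\tau<1$,
$$(uy)^2\le\sum_i(uy)^2\mathbf 1_{|z_i|\ge\tau}+\rho\tau\sum_i|z_i|\mathbf 1_{|z_i|<1}. \tag{10}$$
Indeed, if all $|z_i|<\tau$, then $|uy|\le\sum|z_i|\le\rho\tau$.

Each $(\rho-1)$-element subset $Q\subseteq Z$ now defines a decomposition as in Lemma 3.3, with $U=\operatorname{span}Q$. For $x\notin Q$, let $u(x)$ be the vector chosen for $Q\cup\{x\}$, with its sign adjusted to make the coefficient of $x$ nonnegative. For $x\in Q$, set $t(x)=0$ and $p(x)=u(x)=0$.

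Multiply (10) by $\mathbf 1_{y\notin W}$, and average over $y$ and over all $\rho$-element subsets. Since $|Z|\ge2\rho$, (9) gives
$$\frac1{2m}\le2\rho\,\mathbb E_Q\mathbb E\big[b^2\mathbf 1_{|z|\ge\tau}\mathbf 1_{y\notin W}\big]+2\rho^2\tau\,\mathbb E_Q\mathbb E\big[|z|\mathbf 1_{|z|<1}\mathbf 1_{y\notin W}\big].$$
By Lemma 3.3(ii), we can choose $\tau$ with $1/\tau\lesssim\kappa^{15}$ so that the last term is at most $1/(4m)$. Fix a $Q$ for which the first inner expectation is at least $1/(8\rho m)$. Since $\mathbb E_yb^2\le1/m$, at least a fraction $1/(16\rho)$ of the $x\in Z$ satisfy
$$\mathbb E_y\big[b^2\mathbf 1_{|z|\ge\tau}\mathbf 1_{y\notin W}\big]\ge\frac1{16\rho m}. \tag{11}$$

*Making the signs agree.* Take the partition $\mathcal P$ of Lemma 3.3 for this $Q$. Take a random projection $\Gamma$ with accuracy $\tau/10$ and failure probability $m^{-10}$. Round $\Gamma u(x)$ to a nearest point $\tilde u(x)$ in a $(\tau/20)$-net of the ball of radius 2. The net can be chosen with the logarithm of its size $\lesssim\kappa^{30}$. Put $\tilde b=\tilde u(x)(\Gamma y)$.

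Call $(x,y)$ *bad* if it is exceptional or $|\tilde b-b|>\tau/5$. For each pair, the latter event has probability at most $m^{-10}$. Hence some $\Gamma$ gives $\mathbb E[(1+g)\mathbf 1_{\rm bad}]\le2m^{-9}$. By Markov's inequality, at least a fraction $1/(32\rho)$ of $Z$ satisfies both (11) and
$$\mathbb E_y[(1+g)\mathbf 1_{\rm bad}]\le m^{-7}. \tag{12}$$
Among these vectors, let $Z'$ be a largest class with a common part $P$ and a common value of $\tilde u$. Then $c(Z')-c(Z)\lesssim\kappa^{30}$, and in particular $c(Z')\le c_0$.

Define $\tilde z(y)$ as $\tilde a+\tilde b$ if $(P,y)$ is fixed, as the sign of $a$ if it is large, and as $0$ if it is exceptional. This does not depend on $x\in Z'$. On pairs that are not bad:

- $|z|\ge\tau$ implies $|\tilde z|\ge\tau/2$;
- $|\tilde z|\ge\tau/2$ implies that $xy$ has the sign of $\tilde z$.

Put $F^\pm=\{y\notin W\mid\pm\tilde z(y)\ge\tau/2\}$. Every positive pair in $Z'\times F^-$ is bad. So (12) gives $\mathbb E_y[g\mathbf 1_{F^-}]\le m^{-7}$ for $x\in Z'$.

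Likewise, every negative pair in $Z'\times F^+$ is bad. By (12) and Lemma 3.1(iii),
$$\nu(F^+)-m^{-7}\le\delta\,\mathbb E_y[g_{Z'}\mathbf 1_{F^+}]\le\delta(1+\sigma)\nu(F^+)+2m^{-10}.$$
It follows from (6) that $\nu(F^+)\le m^{-6}$. For any $x\in Z'$, (11) and (12) now give
$$m\,\mathbb E_y[b^2\mathbf 1_{F^-}]\ge\frac1{16\rho}-m^{-5}-m^{-6}\ge\beta .$$
Take $F'=F^-$ and $u=u(x)$. □

**Proposition 3.5:** *There is an absolute constant $m_0$ such that, for $m\ge m_0$, every spread pair in $\mathbb R^m$ has density greater than $1-1/\kappa$.*

**Proof:** Otherwise the standing assumptions hold. Start from $X_0$ and $F=\emptyset$. Repeat the following $J$ times: pass to a stable subset satisfying (7), apply Lemma 3.4, and continue with $Z'$ and $F\cup F'$.

By (7) and Lemma 3.4, every set $Z$ that occurs has $c(Z)\lesssim J\kappa^{30}\lesssim\kappa^{36}$, which is less than $c_0/2$ for large $m$. Also $\mathbb E_y[g\mathbf 1_F]\le Jm^{-7}\le m^{-6}$ for every surviving $x$. Thus all $J$ steps are legitimate.

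We obtain disjoint sets $F_1,\dots,F_J$ with union $F$, and unit vectors $u_i$ with $u_i^\top B(F_i)u_i\ge\beta$. Let $\Pi$ be the orthogonal projection onto the span of the $u_i$. The matrices $\Pi B(F_i)\Pi$ are positive semidefinite and have Frobenius norm at least $\beta$. Their pairwise Frobenius products are nonnegative, so
$$\|\Pi B(F)\Pi\|_F\ge\beta\sqrt J .$$

On the other hand, Lemma 3.2 for the final set $Z$ gives $0\preceq\Pi B(F)\Pi\preceq2\Pi M\Pi+3\sigma\Pi$. Hence
$$\beta\sqrt J\le56\kappa+3\sigma\sqrt J .$$
This contradicts $6\sigma\le\beta$ and $\beta\sqrt J\ge120\kappa$. □

We now drop the standing assumptions and state the main results of the section.

**Theorem 3.6:** *Let $m\ge m_0$, and let $X,Y$ be finite families in $\mathbb R^m$ with $xy\ne0$ for all pairs. If $X\times Y$ has density $\delta>0$, then it contains a rectangle of size at least $\delta^{\,m^{39/40}}$ and density greater than $1-m^{-1/40}$.*

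**Proof:** Choose a nonempty rectangle that maximizes $(\text{density})\cdot(\text{size})^\theta$. This product is at least $\delta$, so the size is at least $\delta^{1/\theta}$. By maximality, the two sides of the rectangle form a spread pair. Apply Proposition 3.5. □

The exponent $39/40$ cannot be lowered below $1/2$, by the rectangle bound for set disjointness in [2].

The *depth* of a point with respect to a finite set $S$ is the least fraction of $S$ in a closed halfspace containing the point.

**Theorem 3.7:** *There is an absolute constant $c_1\ge1$ with the following property. Let $S\subseteq\mathbb R^p$ be finite and nonempty, let $k\ge1$, and put $q(k)=(2k)^{c_1p^{39/40}}$. Then there is a set of at most $q(k)$ points, each of depth at least $1/q(k)$, that meets every open halfspace containing at least $|S|/k$ points of $S$.*

**Proof:** Let $m=\max\{p+1,m_0\}$, enlarging $m_0$ if necessary. Let $\mathcal T$ be the finite collection of intersections of $S$ with the halfspaces in question. Consider any nonempty finite family $Y$ of members of $\mathcal T$, with repetitions allowed.

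Represent each member by a halfspace whose boundary misses $S$, and pass to homogeneous coordinates in $\mathbb R^m$. Theorem 3.6 gives a rectangle $S'\times Y'$ of size at least $k^{-m/\kappa}$ and density greater than $1-1/\kappa$. At least half of the members of $Y'$ contain a fraction $1-2/\kappa$ of $S'$.

Draw $100m$ independent uniform points from $S'$. Each of those members contains the whole sample with probability at least $e^{-400m/\kappa}$. Call the sample a *net* if it meets every halfspace containing more than half of $S'$. By the sampling bound in [6], the probability that it is not a net is at most
$$2(200e)^m2^{-25m}\le\tfrac12e^{-400m/\kappa}.$$
Therefore some net lies in at least a fraction $\frac14e^{-400m/\kappa}$ of the members of $Y'$.

The convex hull of this net contains a point of depth at least $1/(2m)$ with respect to $S'$. To see this, note that such points form a nonempty closed convex set. If this set missed the hull, some closed halfspace $H$ would contain the net and no such point. But $H$ contains at least half of $S'$, so a centerpoint of $S'\cap H$ lies in $H$ and has the required depth.

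Thus, for some $q_0=(2k)^{O(p^{39/40})}$, every family $Y$ admits a point of depth at least $1/q_0$ with respect to $S$ that lies in $\operatorname{conv}T$ for a fraction at least $1/q_0$ of the $T\in Y$. Only finitely many membership patterns occur, and the families $Y$ represent all rational distributions on $\mathcal T$. By the minimax theorem, there is a finitely supported distribution on such deep points that gives mass at least $1/q_0$ to every $\operatorname{conv}T$, $T\in\mathcal T$.

Every halfspace in the statement then has mass at least $1/q_0$. The $\varepsilon$-net theorem supplies $O(pq_0\log(2q_0))$ points of the support that meet all of them. □

Theorem 3.6 also has a consequence outside optimization. For $N$ points and $N$ halfspaces in $\mathbb R^p$, $p\ge4$, with no $K_{s,s}$ in the incidence graph, Chan and Har-Peled [8] proved a bound of $O_{p,s}(N^{2-2/(\lfloor p/2\rfloor+1)})$ incidences. The following exponent is smaller for all sufficiently large $p$.

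**Corollary 3.8:** *If $p+1\ge m_0$, such a configuration has $O_s\big(N^{2-(p+1)^{-39/40}}\big)$ incidences.*

**Proof:** Let $\delta N^2>0$ be the number of incidences. Shift the boundaries slightly so that they miss the points, preserving the incidences. With $m=p+1$, Theorem 3.6 gives a rectangle of density at least $1/2$ whose sides both have at least $\delta^{m^{39/40}}N$ elements. By the Kővári–Sós–Turán theorem [15], the smaller side has $O_s(1)$ elements. Solving for $\delta$ gives the bound. □

## 4. Checking the Stopping Criterion

We return to the model of Section 2. Given $0<\varepsilon\le1$, put $t=\varepsilon/(8nR^2)$ and
$$S_0=\{(x,w)\in[-R,R]^{2n}\cap tr\,\mathbb Z^{2n}\mid wx>1+\varepsilon/2\}.$$
The algorithm starts with $S=S_0$ and $j=1$, and repeats the following steps.

1. If $S=\emptyset$, accept.
2. If $|S|\le j$, let $N=S$. Otherwise let $N$ be given by Theorem 3.7 for $S$ and $j$. Call the oracle at every point of $N$.
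3. If a point of $N$ lies in $G$ and has $wx>1+\varepsilon/2$, return it and stop.
4. If some call returned an inequality, delete from $S$ all points that violate it. Otherwise double $j$.

**Theorem 4.1:** *Assume (4). The algorithm stops after finitely many calls. Either it accepts, in which case $v(OC_\gamma)\le\varepsilon$, or it returns a point of $G$ with $wx>1+\varepsilon/2$. If $k\ge1$ and $k(\varepsilon/2)\le k$, then, without knowing $k$, it accepts after at most*
$$(2k)^{O(n^{39/40})}\log\frac{2R}{r\varepsilon}$$
*calls. The implied constant is absolute.*

**Proof:** Suppose that some $\zeta\in G$ has $wx>1+\varepsilon$. Contract the cube in (4) towards $\zeta$ by the factor $t$. The resulting cube lies in $G$ and has side $2tr$, so it contains a grid point. Its points are within $2tR$ of $\zeta$ in the maximum norm, and $wx$ is $2nR$-Lipschitz on the box. The grid point therefore has
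$$wx>1+\varepsilon-4nR^2t=1+\varepsilon/2 .$$
It belongs to $S_0\cap G$ and is never deleted. Hence acceptance implies (2).

Every point of $N$ has depth at least $1/q(j)$, where $p=2n$. A returned inequality is violated on a closed halfspace containing the query point. Each deletion therefore removes at least a fraction $1/q(j)$ of $S$. Moreover, $j$ is doubled only when $j<|S|$. This proves finite termination.

Now suppose $k(\varepsilon/2)\le k$. Step 3 cannot stop the algorithm. Every point of $S$ violates an inequality of the certificate, so some open halfspace disjoint from $G$ contains at least $|S|/k$ points of $S$. If $j\ge k$, then $N$ meets this halfspace and a deletion takes place. Thus $j\le2k$ throughout.

There are at most $\log_2(2k)$ doublings and at most $1+q(2k)\ln(1+|S_0|)$ deletions. Each iteration uses at most $q(2k)$ calls. The bound follows from $|S_0|\le(17nR^3/(r\varepsilon))^{2n}$. □

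Under the tangent cone condition of [4, Theorem 3.7], there are $L,\bar\varepsilon>0$ such that (2) implies $\gamma-\gamma^*\le L\varepsilon$ for $\varepsilon\le\bar\varepsilon$. To certify an accuracy $\eta\in(0,1]$ in the objective, one may take $\varepsilon=\eta/\bar L$ for any $\bar L\ge\max\{1,L,1/\bar\varepsilon\}$. When $k(0)\le k$, the estimate $\bar L$ enters the number of calls only through its logarithm.

For rational polytopes the tolerance can be removed altogether, even when they have exponentially many facets and vertices.

**Corollary 4.2:** *Suppose that $D(\gamma)$ and $C^*$ are full-dimensional polytopes. Suppose that each vertex is an integer vector divided by a positive integer, with all these integers at most $2^b$ in absolute value for a known $b\ge1$. If $k\ge1$ and $k(0)\le k$, then the exact condition (1) can be certified with $(2k)^{O(n^{39/40})}\,b$ calls.*

**Proof:** The maximum in (2) is attained at a pair of vertices. It is therefore either nonpositive or at least $2^{-2b}$. Take $\varepsilon=2^{-2b-1}$ and $R=2^b$.

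Each polytope contains a simplex of volume at least $2^{-(n+1)b}/n!$. The surface area of this simplex is at most that of $[-R,R]^n$, and its inradius is $n$ times its volume divided by its surface area. Hence (4) holds with a known $r$ satisfying $\log(1/r)=O(n(b+\log n))$. Apply Theorem 4.1. □

## 5. Conclusions

For convex bodies given by separation oracles, a certificate of polynomial size for the stopping criterion guarantees that a proof with twice the tolerance can be found with a number of calls subexponential in $n$ and logarithmic in $R/(r\varepsilon)$. On such instances a very conservative tolerance costs little in oracle calls, so a sharp estimate of the Lipschitz constant of the value function is not needed.

The result has three limitations. It counts oracle calls and gives no efficient way to compute the query points. The bound concerns verifying a value, not searching for a better solution. Its absolute constants are also very large. Determining the best exponent in Theorem 3.6, which lies between $1/2$ and $39/40$, remains open.
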